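# Chebyshev Calibration: The Minimax Rate of Mean Estimation under Snowball Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Snowball samples grow along a social network, and their worst-case accuracy was left open by Chen, Valiant and Valiant (2020). We determine it in the standard Markov model of recruitment. Suppose that the waves of a sample of size $n$ grow at rate $m$ and that the nontrivial eigenvalues of the network have modulus at most $\lambda$. When $m\lambda^2>1$, the sample mean has worst-case squared error of order $n^{-2\log(1/\lambda)/\log m}$. We show that the minimax rate is $n^{-\alpha}$, where

$$\alpha=\frac{2}{\log m}\operatorname{arccosh}\frac{m+1}{m\lambda+1/\lambda}.$$

This rate is attained by explicit signed weights that depend only on the recruitment tree and on $\lambda$. No estimator improves on it, even one that is nonlinear and knows the whole network. On regular trees, the upper and lower bounds are within a factor of 16 at every depth. It follows that the $O(1/n)$ rate of generalized least squares on a fixed network cannot hold uniformly. It also follows that, for spectral gap $\gamma$, the number of waves needed for error $\varepsilon$ is $\Theta(\gamma^{-1/2}\log(1/\varepsilon))$.

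## 1 Introduction

Many data sets are collected by referral: participants recruit their contacts, who then recruit theirs. Hard-to-reach populations are surveyed in this way (Heckathorn, 1997), and large networks are crawled in this way. Because neighbors tend to resemble one another, such a sample can carry much less information than its size suggests.

Chen, Valiant and Valiant (2020) proposed evaluating an estimator on worst-case data values, with the expectation taken only over the collection process. Among their open directions, they asked which network properties make the error of snowball sampling small, and which variants of snowball sampling are better or worse.

Existing theory gives two partial answers. Rohe (2019) showed that the sample mean loses the $1/n$ rate once the recruitment rate $m$ and the second eigenvalue $\lambda$ satisfy $m\lambda^2>1$. Roch and Rohe (2018) showed that generalized least squares (GLS) restores this rate on any fixed network. However, GLS requires the covariance of the unknown outcomes, and its constant depends on the network. The best guarantee available from a spectral gap has remained unknown.

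We identify that guarantee. Our estimator, which we call **Chebyshev calibration**, assigns a signed weight to each wave so that all eigenfunctions of the network are approximately balanced at once. Its rate is polynomially faster than that of the sample mean throughout the range $m\lambda^2>1$. A matching lower bound holds for all estimators, so the threshold $m\lambda^2=1$ is a property of the sampling process itself. We also find the least number of waves that any recruitment tree needs, and we characterize the families of networks on which the error vanishes.

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 constructs the estimator, and Section 5 states the guarantees. Section 6 evaluates the exponents, Section 7 gives extensions, and Section 8 concludes. All proofs are in the Appendix.

## 2 Basic setup

We use the Markov model of referral sampling (Goel and Salganik, 2009; Rohe, 2019). A *network* is a Markov kernel $Q$ on a finite population $V$ that is reversible with respect to a positive probability vector $\mu$. The random walk on an undirected graph is the main example. For $0\le\lambda<1$, let $\mathcal Q_\lambda$ be the set of networks whose spectrum on mean-zero functions lies in $[-\lambda,\lambda]$.

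The *recruitment tree* $\mathcal T$ has root $o$, $n$ vertices and height $t$. We write $d(u,v)$ for tree distance, $|v|=d(o,v)$, and $\mathcal T_j=\{v:|v|=j\}$ for wave $j$. The seed is $X_o\sim\mu$. Given the earlier waves, each child of $v$ is drawn independently from $Q(X_v,\cdot)$.

The outcomes $x:V\to[-1,1]$ are fixed and arbitrary. The target is $\theta=\sum_i\mu_ix(i)$, which is the population mean on a regular graph. Section 7 treats unequal degrees. Define

$$R(\mathcal T,Q)=\inf_{\widehat\theta}\ \sup_x\ \mathbb E(\widehat\theta-\theta)^2,\qquad R(\mathcal T,\lambda)=\sup_{Q\in\mathcal Q_\lambda}R(\mathcal T,Q).$$

The infimum is over all, possibly randomized, functions of $Q$, $\mathcal T$ and $(X_v,x(X_v))_{v\in\mathcal T}$. Our lower bounds therefore allow full knowledge of the network and of the sampled identities. Our estimator uses neither.

## 3 Related works

### 3.1 Worst-case analysis of randomly collected data

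For a given design, Chen, Valiant and Valiant (2020) compute a nearly optimal linear estimator by semidefinite programming. Brown-Cohen (2021) gives faster algorithms and shows that a lack of expansion forces constant error. Both papers evaluate snowball sampling numerically, and neither derives a rate for it. Recent design-based minimax results concern other problems, such as unbiased estimation (Aronow and Lopatto, 2026) and network experiments (Kandiros, Harshaw and Sävje, 2026).

### 3.2 The critical threshold and generalized least squares

Let $(f_k,z_k)$ be orthonormal eigenfunctions and eigenvalues of $Q$ on the mean-zero functions. By reversibility, the sample along any path of $\mathcal T$ is a stationary $Q$-chain. Deterministic weights $w$ therefore satisfy

$$\operatorname{Var}\Big(\sum_vw_vx(X_v)\Big)=\sum_k\langle x,f_k\rangle_\mu^2\,K_w(z_k),\qquad K_w(z)=\sum_{u,v}w_uw_vz^{d(u,v)}.\tag{1}$$

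Rohe (2019) used this formula with uniform weights. Above the Kesten–Stigum (1966) threshold $m\lambda^2=1$, it gives the rate $n^{-\alpha_0}$, where $\alpha_0=2\log(1/\lambda)/\log m$.

GLS minimizes (1) subject to $\sum_vw_v=1$. Roch and Rohe (2018) proved that it has variance $O(1/n)$ on complete binary trees when $Q$ is fixed, by using weights that cancel individual eigenvalues. Yan et al. (2020) studied its limiting distribution. Two issues remain.

**I. Unknown covariance.** The GLS weights depend on $x$ and $Q$. Feasible versions estimate them through a low-rank or block model.

**II. Lack of uniformity.** The limit is taken with the population fixed, so the sample eventually exceeds the population. It gives no rate that is uniform over networks.

### 3.3 Polynomial methods

Our proofs use several classical tools.

- Chebyshev acceleration is standard in iterative methods (Golub and Varga, 1961). Polynomial acceleration is also used in gossip (Scaman et al., 2017; Berthier, Bach and Gaillard, 2020). There the matrix is applied exactly, whereas here sampling noise changes the optimal polynomial.
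- The polynomials $\varphi_j$ below are the spherical polynomials of a homogeneous tree, used for stationary processes by Arnaud (1994). The role of $m^{-1/2}$ for the kernel $z^{d(u,v)}$ goes back to Haagerup (1979).
- We use flows on irregular trees as in Lyons (1990).
- We use Gaussian sign rounding (Nesterov, 1998), which Chen, Valiant and Valiant applied to linear estimators.

## 4 Chebyshev calibration

### 4.1 Calibrated wave weights

Calibration reweights a sample to reproduce known population means (Deville and Särndal, 1992). Every eigenfunction $f_k$ has known mean zero, although the analyst does not know the function itself. The mean squared violation of the constraint $\sum_vw_vf_k(X_v)=0$ is $K_w(z_k)$. We choose weights that make $K_w$ small on all of $[-\lambda,\lambda]$.

Fix a real number $m>1$. Let $T_t$ be the Chebyshev polynomial of the first kind, and set

$$\ell=\max\{\lambda,m^{-1/2}\},\qquad a=m\ell+\frac1\ell,\qquad \tau=T_t\Big(\frac{m+1}{a}\Big).$$

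Then $2\sqrt m\le a<m+1$ and $\tau\ge1$. Define

$$\varphi_0=1,\qquad \varphi_1(s)=\frac{s}{m+1},\qquad s\varphi_j=m\varphi_{j+1}+\varphi_{j-1}\quad(j\ge1).$$

The polynomial $\varphi_j$ has degree $j$, and $\varphi_j(m+1)=1$. The *wave weights* $W_j$ are the coefficients in

$$\frac{T_t(s/a)}{\tau}=\sum_{j=0}^tW_j\varphi_j(s).\tag{2}$$

Evaluating at $s=m+1$ shows that they sum to one. The recurrences for $T_t$ and $\varphi_j$ compute them in $O(t^2)$ arithmetic operations.

To divide the weight within a wave, choose a probability distribution on the last wave $\mathcal T_t$, for example the uniform one. Let $\rho(v)$ be the mass that it gives to the subtree rooted at $v$. Every wave then has total $\rho$-mass one. The estimator is

$$\widehat\theta_{\rm CC}=\sum_{v\in\mathcal T}W_{|v|}\,\rho(v)\,x(X_v).$$

### 4.2 Dual expression of the variance

Put $N_0=1$ and $N_j=(m+1)m^{j-1}$ for $j\ge1$. We use two conditions, both of which can be checked on the observed tree.

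**A1 (Spread).** $\sum_{v\in\mathcal T_j}\rho(v)^2\le C_1/N_j$ for $0\le j\le t$.

**A2 (Growth).** $|\mathcal T_j|\le C_2N_j$ for $0\le j\le t$.

Taking $j=0$ shows that $C_1,C_2\ge1$. In the *regular tree*, the seed has $m+1$ recruits and every later participant before the last wave has $m$. There $C_1=C_2=1$. The complete $m$-ary tree has $C_1=1+1/m$ and $C_2=1$.

For $|z|<1$, let $J_z$ be the symmetric tridiagonal operator on square-summable sequences, with basis $e_0,e_1,\dots$, whose entries are

$$\text{diagonal: }\big((m+1)z,\,-z,\,0,\,0,\dots\big),\qquad\text{off-diagonal: }\big(\sqrt{(m+1)(1-z^2)},\,\sqrt m,\,\sqrt m,\dots\big).$$

For a real polynomial $q$, write $B_q(z)=\|q(J_z)e_0\|^2$.

**Theorem 4.1.** *Let $w$ be arbitrary real weights with wave totals $W_j$, let $q=\sum_jW_j\varphi_j$, and let $|z|<1$.*

**(i) Representation.** *Under A2, $K_w(z)\ge B_q(z)/C_2$. Under A1, if $w_v=W_{|v|}\rho(v)$, then $K_w(z)\le C_1B_q(z)$.*

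**(ii) Spectral bound.** *If $|z|\le\ell$, then $\|J_z\|\le a$.*

The dependence on the seed and the noise from all later waves are thus controlled by one polynomial on the interval $[-a,a]$. This explains the choice (2).

## 5 Statistical properties

### 5.1 The minimax rate

The following is our main result.

**Theorem 5.1.** *Let $m>1$, $t\ge0$ and $0\le\lambda<1$.*

**(i) Upper bound.** *Under A1, for every $Q\in\mathcal Q_\lambda$ and every real-valued $x$, the estimator $\widehat\theta_{\rm CC}$ is unbiased and has variance at most $C_1\operatorname{Var}_\mu(x)/\tau^2$. The estimator $\widehat\theta_{\rm CC}/(1+\sqrt{C_1}/\tau)$ gives*

$$R(\mathcal T,\lambda)\le\frac{C_1}{(1+\tau)^2}.$$

**(ii) Lower bound for all estimators.** *Under A2, if $m\lambda^2\ge1$, there is a simple regular graph whose walk $Q\in\mathcal Q_\lambda$ satisfies*

$$R(\mathcal T,Q)\ge\frac{1}{16\,C_2(1+\tau)^2}.$$

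**(iii) Lower bound for GLS.** *Under the conditions of (ii), there are a network in $\mathcal Q_\lambda$ with at most $2t+2$ states and a $\pm1$-valued outcome for which GLS, given the true covariance, has variance at least $1/(10C_2\tau^2)$.*

**Corollary 5.2.** *Fix $m>1$ and $\lambda<1$. Along any sequence of trees that satisfy A1 and A2 with fixed constants,*

$$R(\mathcal T,\lambda)\asymp n^{-\alpha},\qquad \alpha=\begin{cases}1,&m\lambda^2\le1,\\[4pt] \dfrac{2}{\log m}\operatorname{arccosh}\dfrac{m+1}{m\lambda+1/\lambda},&m\lambda^2>1.\end{cases}$$

*When $m\lambda^2>1$, we have $\alpha_0<\alpha<1$. The conditions hold almost surely on survival, with random constants, for the truncations of a Galton–Watson tree whose offspring law has mean $m$ and a finite fourth moment.*

Part (i) of the theorem addresses issue I, since it requires no covariance estimate. Parts (ii) and (iii) resolve issue II: a uniform $O(1/n)$ guarantee exists exactly when $m\lambda^2\le1$.

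This is consistent with Roch and Rohe (2018). A polynomial can vanish at the finitely many eigenvalues of a fixed network, but it cannot vanish on an interval. By part (iii), $O(\log n)$ communities already prevent GLS from reaching $1/n$.

### 5.2 Comparing recruitment schemes

The next result makes no assumption on the shape of the tree.

**Theorem 5.3.** *Let $0<\lambda<1$ and $\gamma=1-\lambda$. Every tree with $n$ vertices and height $t$ satisfies*

$$R(\mathcal T,\lambda)\ge\max\Big\{\frac1{15\,T_t(1/\lambda)^2},\ \frac1{2\pi(1+\gamma n)}\Big\}.$$

*The second bound also holds for $\lambda=0$. For $\gamma\le1/4$ and $\varepsilon\le1/30$, the least height of a tree with $R(\mathcal T,\lambda)\le\varepsilon$ is $\Theta(\gamma^{-1/2}\log(1/\varepsilon))$. The regular tree with $m=2$ attains this order.*

A single referral chain has the usual Markov chain error $O(1/(\gamma n))$. It is therefore optimal in the number of participants, but it needs order $1/(\gamma\varepsilon)$ waves. Two recruits per participant minimize the number of waves up to a constant, at the cost of a larger sample.

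Among deterministic weights that sum to one, negative weights are necessary for this gain. For nonnegative weights, identity (3) in the Appendix gives $K_w(\lambda)\ge\lambda^{2t}$. On the two-state network with eigenvalue $\lambda$, such weights need order $\gamma^{-1}\log(1/\varepsilon)$ waves.

### 5.3 Networks with vanishing error

If no rate is required, a condition weaker than a spectral gap suffices. For a family $\mathcal Q$ of networks, write $Q(S,S^c)=\sum_{i\in S,\,i'\notin S}\mu_iQ(i,i')$ and

$$\psi(\delta)=\inf\{Q(S,S^c):\ Q\in\mathcal Q,\ \mu(S)\mu(S^c)\ge\delta\}.$$

**Proposition 5.4.** *Let $\mathcal T^{(t)}$ be any finite trees of height $t$. Then $\sup_{Q\in\mathcal Q}R(\mathcal T^{(t)},Q)\to0$ as $t\to\infty$ if and only if $\psi(\delta)>0$ for every $\delta>0$.*

Sparse cuts between two large groups are therefore the only obstruction. This proposition is elementary. Sufficiency is a Cheeger-type argument, and necessity follows the idea of Brown-Cohen (2021).

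## 6 Numerical illustration

The table evaluates the two exponents for $m=3$, where the threshold is $\lambda\approx0.577$. Its entries come from the formulas above.

| $\lambda$ | 0.70 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Sample mean, $\alpha_0$ | 0.65 | 0.41 | 0.19 | 0.09 | 0.02 |
| Minimax, $\alpha$ | 0.93 | 0.79 | 0.57 | 0.41 | 0.18 |

The ratio is largest on strongly clustered networks. As $\gamma\to0$, we have $\alpha_0\sim2\gamma/\log m$, whereas $\alpha\sim(2/\log m)\sqrt{2\gamma(m-1)/(m+1)}$.

## 7 Extensions and practical considerations

The first three statements below are proved in Appendix D.

**Unknown spectral gap.** Assume A1, and let $\delta\in(0,1)$. There is an estimator that does not use $\lambda$ and, for every $\lambda$, every $Q\in\mathcal Q_\lambda$ and every $x$, has squared error at most $16C_1(1+t\log_2m)/(\delta\tau^2)$ with probability at least $1-\delta$. At fixed confidence, adaptation costs a factor $O(\log n)$.

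**Unequal degrees and biased seeds.** On an irregular graph, the unweighted population mean can be estimated by a ratio, as in Volz and Heckathorn (2008). Apply $\widehat\theta_{\rm CC}$ to $x/\deg$ and to $1/\deg$, divide, and clip to $[-1,1]$. Under A1, the risk is at most $32C_1\Delta/\tau^2$, where $\Delta$ is the average degree times the average inverse degree. If the seed has density at most $M$ with respect to $\mu$, the upper bounds on mean squared error grow by a factor of at most $M$.

**Non-Markov recruitment.** Let $m\ge2$ be an integer. Let $(Z_v)$ be any process on the infinite regular tree with constant mean and covariance $c(d(u,v))$, where $\limsup_k|c(k)|^{1/k}\le\lambda$. With $\rho$ uniform on each wave, our weights have variance at most $c(0)/\tau^2$.

This covers regular networks in which participants recruit distinct neighbors and never their own recruiter. In that case, $\lambda$ is the mixing rate of the non-backtracking walk.

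**Limitations.** The graphs in Theorem 5.1(ii) have large degree and are much larger than the sample. We do not prove a matching lower bound for bounded-degree graphs. We also assume that the shape of the tree is independent of who is recruited.

## 8 Conclusion

In the Markov model of snowball sampling, a single Chebyshev polynomial determines the worst-case error up to constants. Signed wave weights attain this error and improve polynomially on the sample mean above the critical threshold. No estimator removes the threshold uniformly over networks. Two questions remain: the optimal exponent on bounded-degree networks, and the best tree when participants and waves are both limited.

## Appendix A. Proof of Theorem 4.1 (Dual expression of the variance)

**Decomposition by waves.** Let $p_v(z)=\sum_uw_uz^{|u|-|v|}$, where $u$ ranges over the subtree rooted at $v$. Take independent standard normal variables $\epsilon_v$, and set

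$$\xi_o=\epsilon_o,\qquad \xi_v=z\,\xi_{\mathrm{parent}(v)}+\sqrt{1-z^2}\,\epsilon_v.$$

Then $\operatorname{Cov}(\xi_u,\xi_v)=z^{d(u,v)}$. Expanding $\sum_vw_v\xi_v$ in the variables $\epsilon_v$ gives

$$K_w(z)=p_o(z)^2+(1-z^2)\sum_{v\ne o}p_v(z)^2.\tag{3}$$

Put $P_j(z)=\sum_{k\ge j}W_kz^{k-j}$, so that $\sum_{v\in\mathcal T_j}p_v=P_j$. Under A2, Cauchy–Schwarz gives $\sum_{v\in\mathcal T_j}p_v^2\ge P_j^2/(C_2N_j)$. If $w_v=W_{|v|}\rho(v)$, then $p_v=\rho(v)P_{|v|}$, and A1 gives $\sum_{v\in\mathcal T_j}p_v^2\le C_1P_j^2/N_j$. Part (i) therefore follows once we show

$$B_q(z)=P_0(z)^2+(1-z^2)\sum_{j=1}^t\frac{P_j(z)^2}{N_j}.\tag{4}$$

**Proof of (4).** Set $M_0=e_0$. For $j\ge1$, set $D_j=\sqrt{(1-z^2)/N_j}\,e_j$ and $M_j=zM_{j-1}+D_j$. The right side of (4) equals $\|\sum_jW_jM_j\|^2$. From the entries of $J=J_z$,

$$JM_0=(m+1)M_1,\qquad JD_1=(1-z^2)M_0-zD_1+mD_2,\qquad JD_j=D_{j-1}+mD_{j+1}\quad(j\ge2).$$

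The first two identities give $JM_1=mM_2+M_0$. The third gives $JM_j=mM_{j+1}+M_{j-1}$ for all $j\ge2$, by induction. Hence $M_j=\varphi_j(J)e_0$, which proves (4).

**Spectral bound.** Direct expansion shows that, for $\zeta\ne0$,

$$\Big(m\zeta+\frac1\zeta-(m+1)z\Big)(m\zeta+z)-(m+1)(1-z^2)=(m^2\zeta^2-1)\Big(1-\frac z\zeta\Big).\tag{5}$$

Let $u$ be a real square-summable sequence. For $j\ge1$, use $2\sqrt m\,|u_ju_{j+1}|\le u_j^2/\ell+m\ell u_{j+1}^2$ to obtain

$$a\|u\|^2-\langle u,J_zu\rangle\ge\big(a-(m+1)z\big)u_0^2-2\sqrt{(m+1)(1-z^2)}\,u_0u_1+(m\ell+z)u_1^2.$$

For $|z|\le\ell$, the coefficient $m\ell+z$ is positive. By (5), the determinant of this quadratic form is $(m^2\ell^2-1)(1-z/\ell)\ge0$. Thus $J_z\preceq aI$.

Conjugation by $\operatorname{diag}((-1)^j)$ maps $-J_z$ to $J_{-z}$, so $-J_z\preceq aI$ as well. ∎

## Appendix B. Proof of Theorem 5.1 (The minimax rate)

Let $\eta_z$ be the spectral measure of $J_z$ at $e_0$, so that $B_q(z)=\int q^2\,d\eta_z$. Write $s_0=m+1$.

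**Lemma B.1 (Spectral measures).** *If $m^{-1/2}<|z|<1$, then $\eta_z$ has an atom at $mz+1/z$ of mass*

$$A(z)=\frac{(m+1)(mz^2-1)}{m^2z^2-1}.$$

*For $z=\pm m^{-1/2}$, the absolutely continuous part of $\eta_z$ on $|s|<2\sqrt m$ has density*

$$h_\pm(s)=\frac{(m^2-1)\big(1\pm s/(2\sqrt m)\big)}{\pi(s_0^2-s^2)\sqrt{4m-s^2}}.$$

*Proof.* Write a nonreal $s$ as $m\zeta+1/\zeta$ with $|\zeta|>m^{-1/2}$. Consider the tridiagonal operator with zero diagonal and constant off-diagonal $\sqrt m$. Its top-left resolvent entry solves $g=1/(s-mg)$ and vanishes at infinity, so it equals $1/(m\zeta)$. Two Schur complements and (5) then give

$$G(s):=\langle e_0,(s-J_z)^{-1}e_0\rangle=\Big(s-(m+1)z-\frac{(m+1)(1-z^2)}{m\zeta+z}\Big)^{-1}=\frac{m\zeta+z}{(m^2\zeta^2-1)(1-z/\zeta)}.$$

If $|z|>m^{-1/2}$, there is a simple pole at $\zeta=z$. Since $ds/d\zeta=m-\zeta^{-2}$, its residue in the variable $s$ is $A(z)$.

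For $z=m^{-1/2}$, let $\zeta\to e^{i\vartheta}/\sqrt m$ with $0<\vartheta<\pi$. Then $s\to2\sqrt m\cos\vartheta$ from the upper half-plane, and

$$G\to\frac{me^{i\vartheta}+1}{\sqrt m\,(me^{2i\vartheta}-1)(1-e^{-i\vartheta})},\qquad -\operatorname{Im}G\to\frac{(m^2-1)\cot(\vartheta/2)}{2\sqrt m\,(s_0^2-s^2)}.$$

Here we used $|me^{2i\vartheta}-1|^2=s_0^2-s^2$. Stieltjes inversion and $\cot(\vartheta/2)=(1+\cos\vartheta)/\sin\vartheta$ give $h_+$. The conjugation in Appendix A shows that $\eta_{-z}$ is the reflection of $\eta_z$, which gives $h_-$. ∎

The next inequality is classical in the theory of orthogonal polynomials (Szegő, 1939).

**Lemma B.2 (Extrapolation).** *Let $0<b<c$, and let $\omega_{b,c}$ be the probability measure on $(-b,b)$ with density*

$$\frac{\sqrt{c^2-b^2}}{\pi(c-s)\sqrt{b^2-s^2}}.$$

*Every real polynomial $q$ of degree at most $t$ satisfies $q(c)^2\le4\,T_t(c/b)^2\int q^2\,d\omega_{b,c}$.*

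*Proof.* Write $c=b(r+1/r)/2$ with $0<r<1$. The function $F(\zeta)=\zeta^tq(b(\zeta+1/\zeta)/2)$ is a polynomial. By the Poisson formula and Cauchy–Schwarz,

$$r^{2t}q(c)^2=F(r)^2\le\frac1{2\pi}\int_0^{2\pi}q(b\cos\vartheta)^2\,\frac{1-r^2}{1-2r\cos\vartheta+r^2}\,d\vartheta=\int q^2\,d\omega_{b,c}.$$

Finally, $r^{-t}\le r^{-t}+r^t=2T_t(c/b)$. ∎

**Lemma B.3 (A hard spectrum).** *If $m\lambda^2\ge1$, there is a probability measure $\nu$ on $[-\lambda,\lambda]$ such that, under A2, all weights satisfy*

$$\int K_w\,d\nu\ge\frac{(\sum_vw_v)^2}{10\,C_2\tau^2}.$$

*Proof.* Let $q$ be as in Theorem 4.1, so that $q(s_0)=\sum_vw_v$. Let $\omega=\omega_{a,s_0}$. We dominate $\omega$ by a mixture of the measures $\eta_z$.

**Inner interval.** Since $a\ge2\sqrt m$ and $s_0^2-4m=(m-1)^2$, the density of $\omega$ on $|s|<2\sqrt m$ is at most

$$\frac{m-1}{\pi(s_0-s)\sqrt{4m-s^2}}=\Big(\frac12+\frac{\sqrt m}{m+1}\Big)h_+(s)+\Big(\frac12-\frac{\sqrt m}{m+1}\Big)h_-(s).$$

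This part of $\int q^2\,d\omega$ is therefore at most a convex combination of $B_q(m^{-1/2})$ and $B_q(-m^{-1/2})$.

**Outer intervals.** Let $O=\{s:2\sqrt m<|s|<a\}$, which is empty if $m\lambda^2=1$. Each $s\in O$ equals $mz+1/z$ for a unique $z=z(s)$ with $m^{-1/2}<|z|<\lambda$. Lemma B.1 gives $q(s)^2\le B_q(z)/A(z)$.

Put $y=\sqrt{s^2-4m}=m|z|-1/|z|$. Then

$$\frac1{A(z)}=1+\frac{m\,(1/|z|-|z|)}{(m+1)\,y}\le1+\frac{\sqrt m\,(m-1)}{(m+1)\,y}.$$

Let $y_0=m-1$ and $y_*=\sqrt{a^2-4m}$. Pair $s$ with $-s$, and use $ds/y=dy/s\le dy/(2\sqrt m)$ for $s>2\sqrt m$. When $O$ is nonempty, this gives

$$\int_O\frac{d\omega}{y}\le\frac{s_0}{\pi\sqrt m}\int_0^{y_*}\frac{\sqrt{y_0^2-y_*^2}\ dy}{(y_0^2-y^2)\sqrt{y_*^2-y^2}}=\frac{s_0}{\pi\sqrt m}\cdot\frac{\pi}{2y_0}=\frac{m+1}{2\sqrt m\,(m-1)}.$$

Hence $\int_Od\omega/A(z(s))\le3/2$.

**Conclusion.** Let $\widetilde\nu$ consist of the two inner atoms at $\pm m^{-1/2}$, together with the image of $\mathbf 1_O\,d\omega/A(z(s))$ under $s\mapsto z(s)$. It does not depend on $q$, its mass lies in $[1,5/2]$, and $\int q^2\,d\omega\le\int B_q\,d\widetilde\nu$.

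Normalize $\widetilde\nu$ to a probability measure $\nu$. Lemma B.2 and Theorem 4.1(i) give

$$q(s_0)^2\le4\tau^2\cdot\frac52\int B_q\,d\nu\le10\,C_2\tau^2\int K_w\,d\nu.\qquad∎$$

**Lemma B.4 (A hard network).** *Let $\nu$ be a probability measure on $[-\lambda,\lambda]$, and let $\kappa>0$. Suppose that $\int K_w\,d\nu\ge(\sum_vw_v)^2/\kappa^2$ for all $w$. For every $\epsilon\in(0,1)$, there is $Q\in\mathcal Q_\lambda$ with*

$$R(\mathcal T,Q)\ge\frac2\pi\cdot\frac{(1-\epsilon)^2}{(1+\kappa)^2}.$$

*If $\lambda>0$, then $Q$ can be chosen as the walk on a simple regular graph.*

*Proof.* **The network.** For each $D$, choose rationals $z_1,\dots,z_D\in[-\lambda,\lambda]$ whose empirical distribution converges weakly to $\nu$ as $D\to\infty$. On $V=\{\pm1\}^D$, set

$$Q(i,i')=\prod_{k=1}^D\frac{1+z_ki_ki'_k}{2}.$$

This kernel is symmetric. Its nontrivial eigenvalues are the nonempty products of the $z_k$, so $Q\in\mathcal Q_\lambda$.

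The $D$ coordinate processes are independent, and $\mathbb E[X_{u,k}X_{v,k}]=z_k^{d(u,v)}$. Therefore the $n\times n$ matrix $\Gamma_D(u,v)=\langle X_u,X_v\rangle/D$ converges in probability to $\Gamma(u,v)=\int z^{d(u,v)}\,d\nu$.

The map $w\mapsto(p_v)$ is triangular with unit diagonal, so (3) shows that $\Gamma$ is positive definite. Fix $D$ so large that $\Gamma_D\succeq(1-\epsilon)\Gamma$ with probability at least $1-\epsilon$.

**The prior.** Let $\beta=1/(1+\kappa)$. Let $g_0,\dots,g_D$ be independent standard normal variables, independent of the sample, and put

$$Y(i)=\sqrt\beta\,g_0+\sqrt{\frac{1-\beta}{D}}\sum_{k=1}^Dg_ki_k,\qquad x(i)=\operatorname{sign}Y(i).$$

Each $Y(i)$ is standard normal, and the population average of $Y$ is $\overline Y=\sqrt\beta\,g_0$.

**The Bayes risk.** Condition on $(X_v)$, and assume without loss of generality that $|\widehat\theta|\le1$. Let $U=\overline Y-\sum_vw_vY(X_v)$ be the residual from projecting $\overline Y$ onto the span of the variables $Y(X_v)$. It is a centered Gaussian variable independent of all $Y(X_v)$. Hence $\mathbb E[\widehat\theta U]=0$.

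Gaussian regression gives $\mathbb E[x(i)U]=\sqrt{2/\pi}\,\mathbb E[Y(i)U]$. Averaging over $i$ yields

$$\mathbb E[(\theta-\widehat\theta)U]=\sqrt{2/\pi}\;\mathbb E[\overline YU]=\sqrt{2/\pi}\;\mathbb EU^2.$$

By Cauchy–Schwarz, $\mathbb E(\theta-\widehat\theta)^2\ge(2/\pi)\,\mathbb EU^2$. Write $c=\sum_vw_v$. On the event $\Gamma_D\succeq(1-\epsilon)\Gamma$,

$$\mathbb EU^2=\beta(1-c)^2+(1-\beta)\,w^\top\Gamma_Dw\ge(1-\epsilon)\Big(\beta(1-c)^2+\frac{(1-\beta)c^2}{\kappa^2}\Big)\ge\frac{1-\epsilon}{1/\beta+\kappa^2/(1-\beta)}.$$

The last denominator equals $(1+\kappa)^2$. Averaging over $(X_v)$ proves the stated bound, because worst-case risk is at least Bayes risk.

**Passing to a simple graph.** Write $Q(i,i')=k_{ii'}/L$ with integers $k_{ii'}$ and $L$. Choose a prime $p>\max\{L,2,\lambda^{-2}\}$. For $b\in\mathbb F_p$, let $H_b$ be the adjacency matrix on $\mathbb F_p^2$ that joins $y$ and $y'$ when $y_1+y_1'+y_2y_2'=b$.

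These graphs are $p$-regular and edge-disjoint. Two distinct vertices have one common neighbor if their second coordinates differ, and none otherwise. Thus $H_b^2\preceq pI+\mathbf 1\mathbf 1^\top$, and $H_b/p$ has norm at most $p^{-1/2}$ on mean-zero vectors.

Join $(i,y)$ to $(i',y')$ when $H_b(y,y')=1$ for some $1\le b\le k_{ii'}$. This graph is $Lp$-regular. Its walk acts as $Q$ on functions of $i$ alone.

On the orthogonal complement, block $(i,i')$ of the walk has norm at most $Q(i,i')p^{-1/2}$. The norm of the walk there is consequently at most $p^{-1/2}\le\lambda$.

Taking the tensor product with the complete graph on $p$ vertices removes all loops. It multiplies each eigenvalue by $1$ or $-1/(p-1)$, so the resulting network is still in $\mathcal Q_\lambda$.

Finally, let the outcomes depend only on $i$. The first coordinates of the sample follow $Q$, and the Bayes argument conditioned on the sampled identities. It therefore applies unchanged. ∎

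**Proof of Theorem 5.1.**

**(i)** The weights sum to one and each $X_v$ has law $\mu$, so $\widehat\theta_{\rm CC}$ is unbiased. The polynomial (2) is bounded by $1/\tau$ in absolute value on $[-a,a]$. Theorem 4.1 gives $K_w(z)\le C_1/\tau^2$ for $|z|\le\lambda$, and (1) gives the variance bound.

Put $b=\sqrt{C_1}/\tau$. The risk of $\widehat\theta_{\rm CC}/(1+b)$ is at most

$$\frac{b^2\big(\theta^2+\operatorname{Var}_\mu(x)\big)}{(1+b)^2}\le\frac{C_1}{(\sqrt{C_1}+\tau)^2}\le\frac{C_1}{(1+\tau)^2}.$$

**(ii)** Apply Lemmas B.3 and B.4 with $\kappa=\sqrt{10C_2}\,\tau$. We have $(1+\kappa)^2\le10C_2(1+\tau)^2$ and $5\pi<16$, so a sufficiently small $\epsilon$ gives the claim.

**(iii)** The polynomial $K_w$ has degree at most $2t$. By Gaussian quadrature, the measure in Lemma B.3 can be replaced by at most $t+1$ atoms $z_k\in[-\lambda,\lambda]$ with masses $\nu_k>0$.

Take states $(k,\sigma)$ with $\sigma=\pm1$ and $\mu(k,\sigma)=\nu_k/2$. From $(k,\sigma)$, move to $(k,\sigma\operatorname{sign}z_k)$ with probability $|z_k|$. Otherwise, draw $(k',\sigma')$ with probability proportional to $\nu_{k'}(1-|z_{k'}|)$. This chain is reversible.

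The function that equals $\sigma$ on block $k$ and zero elsewhere has eigenvalue $z_k$. On functions of $k$ alone, the chain is $\operatorname{diag}(|z_k|)$ plus a positive semidefinite rank-one operator. By interlacing, its nontrivial eigenvalues there lie in $[0,\lambda]$. Hence the chain is in $\mathcal Q_\lambda$.

For $x(k,\sigma)=\sigma$, the variance (1) equals $\sum_k\nu_kK_w(z_k)$. This is at least $1/(10C_2\tau^2)$ whenever $\sum_vw_v=1$. ∎

## Appendix C. Proofs of the remaining results in Section 5

**Proof of Theorem 5.3.** By (3), $K_w\ge p_o^2$, where $p_o$ has degree at most $t$ and $p_o(1)=\sum_vw_v$. Lemma B.2 verifies the hypothesis of Lemma B.4 with $\nu=\omega_{\lambda,1}$ and $\kappa=2T_t(1/\lambda)$. The first bound follows because $1+\kappa\le3T_t(1/\lambda)$ and $9\pi/2<15$.

For the second bound, note that $p_v=w_v+z\sum_up_u$, where $u$ ranges over the children of $v$. Summing over $v$ gives $\sum_vw_v=p_o+(1-z)\sum_{v\ne o}p_v$. Cauchy–Schwarz and (3) at $z=\lambda$ yield

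$$\Big(\sum_vw_v\Big)^2\le K_w(\lambda)\Big(1+(n-1)\frac{1-\lambda}{1+\lambda}\Big)\le K_w(\lambda)(1+\gamma n).$$

Apply Lemma B.4 with the point mass at $\lambda$ and $\kappa^2=1+\gamma n$. Then use $1+\kappa\le2\kappa$ and let $\epsilon\to0$.

Now let $\gamma\le1/4$. Since $\operatorname{arccosh}(1+u)\le\sqrt{2u}$, we have $T_t(1/\lambda)\le\exp(t\sqrt{8\gamma/3})$. Risk at most $\varepsilon$ therefore requires $2t\sqrt{8\gamma/3}\ge\log(1/(15\varepsilon))$.

Conversely, for $m=2$ we have $\ell=\lambda$ and

$$\frac{m+1}{a}=1+\frac{(2\lambda-1)\gamma}{2\lambda^2+1}\ge1+\frac\gamma6.$$

Thus $\tau\ge\frac12e^{ct\sqrt\gamma}$ for an absolute constant $c>0$. Theorem 5.1(i) completes the proof. ∎

**Proof of Corollary 5.2.** A1 and Cauchy–Schwarz give $|\mathcal T_t|\ge N_t/C_1$. Together with A2, this gives $n\asymp m^t$. Hence $\tau^2\asymp\exp\{2t\operatorname{arccosh}((m+1)/a)\}\asymp n^\alpha$. Theorem 5.1 now gives the rate, except for the lower bound when $m\lambda^2<1$, which follows from Theorem 5.3.

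Suppose that $m\lambda^2>1$. Then $a>2\sqrt m$, so $\alpha<1$. The inequality $\alpha>\alpha_0$ is equivalent to $(m+1)/a>(\lambda+1/\lambda)/2$. This reduces to $(m\lambda^2-1)(1-\lambda^2)>0$, which holds.

For the Galton–Watson claim, we use two standard facts about the martingale $|\mathcal T_j|/m^j$. It is bounded in $L^4$ when the offspring law has a finite fourth moment (Bingham and Doney, 1974). Its limit is then positive almost surely on survival (Athreya and Ney, 1972). Consequently, on survival, A2 holds and $c:=\inf_j|\mathcal T_j|/m^j>0$.

Let $H_v$ be the supremum over $k$ of $m^{-k}$ times the number of descendants $k$ generations below $v$. Doob's inequality gives $\mathbb EH_o^4<\infty$. With the uniform distribution on $\mathcal T_t$, we have $\rho(v)\le H_vm^{-|v|}/c$ for every $t$.

Given the first $j$ generations, the variables $(H_v)_{v\in\mathcal T_j}$ are independent copies of $H_o$. Therefore

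$$\mathbb E\Big[\Big(m^{-j}\sum_{v\in\mathcal T_j}(H_v^2-\mathbb EH_o^2)\Big)^2\Big]=m^{-j}\operatorname{Var}(H_o^2).$$

The right side is summable in $j$, so $m^{-j}\sum_{v\in\mathcal T_j}H_v^2$ is almost surely bounded. This proves A1 with a constant that does not depend on $t$. ∎

**Proof of Proposition 5.4.** *Necessity.* Suppose that $\psi(\delta)=0$. Given a tree with $n$ vertices, choose $Q$ and $S$ with $\mu(S)\mu(S^c)\ge\delta$ and $nQ(S,S^c)\le\delta/2$. The whole sample lies in $S$ with probability at least $\delta/2$.

On this event, the outcomes $x\equiv1$ and $x=\mathbf 1_S-\mathbf 1_{S^c}$ give identical observations. Their means differ by at least $2\delta$, so the risk is at least $\delta^3/2$.

*Sufficiency.* Average the observations on one path with $r=t+1$ vertices. Then $K_w\le1$ on $[-1,1]$, and for $z<1$,

$$K_w(z)=\frac{1+z}{r(1-z)}-\frac{2z(1-z^r)}{r^2(1-z)^2}.$$

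For an integer $k\ge1$, this is at most $2k/r$ on $[-1,1-1/k]$. By (1), the risk is at most $2k/r+M$, where $M$ is the spectral mass of $x-\theta$ on $(1-1/k,1]$.

Let $y=((I+Q)/2)^kx$. Then $|y|\le1$ and $\operatorname{Var}_\mu(y)\ge(1-1/(2k))^{2k}M\ge M/4$. For one stationary step $(X,X')$,

$$\mathbb E(y(X)-y(X'))^2=2\langle y,(I-Q)y\rangle_\mu\le4\max_{0\le u\le1}(1-u)u^{2k}\le2/k.$$

Every set $S$ satisfies $\mu(S)\mu(S^c)\le\delta+Q(S,S^c)/(4\psi(\delta))$. Applying this to the level sets $S_u=\{y>u\}$ gives

$$\operatorname{Var}_\mu(y)\le\sum_{i,i'}\mu_i\mu_{i'}|y(i)-y(i')|=2\int_{-1}^1\mu(S_u)\mu(S_u^c)\,du\le4\delta+\frac{\mathbb E|y(X)-y(X')|}{4\psi(\delta)}.$$

The risk is therefore at most $2k/r+16\delta+\sqrt{2/k}/\psi(\delta)$. Let $t\to\infty$, then $k\to\infty$, and then $\delta\to0$. ∎

## Appendix D. Proofs for Section 7

**Unknown spectral gap.** We use the interval form of Lepski's (1990) method. Let

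$$L=\Big\lfloor\log_2T_t\Big(\frac{m+1}{2\sqrt m}\Big)\Big\rfloor\le t\log_2m,\qquad b^2=\frac{C_1(1+L)}{\delta}.$$

For $1\le k\le L$, choose $\lambda_k\in[m^{-1/2},1)$ with $\tau(\lambda_k)=2^k$. This is possible by continuity. Let $I_k$ be the closed interval of radius $b2^{-k}$ around the corresponding estimator, and let $I_0=[-1,1]$. Output a point of the last nonempty intersection $I_0\cap\dots\cap I_k$.

Let $k_0=\lfloor\log_2\tau\rfloor$, where $\tau$ corresponds to the true bound $\lambda$. For $1\le k\le k_0$, we have $\lambda_k\ge\lambda$. By Theorem 5.1(i) and Chebyshev's inequality, all of $I_0,\dots,I_{k_0}$ contain $\theta$ with probability at least $1-\delta$. On this event, the output lies in $I_{k_0}$, and its error is at most $2b2^{-k_0}\le4b/\tau$.

**Unequal degrees and biased seeds.** Let $h(i)=1/(|V|\mu_i)$, which is proportional to $1/\deg(i)$, and let $\bar x$ be the population mean. Then $\mathbb E_\mu h=1$, $\mathbb E_\mu[hx]=\bar x$ and $\mathbb E_\mu h^2=\Delta$. Define the centered errors

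$$E_1=\sum_vw_vh(X_v)\big(x(X_v)-\bar x\big),\qquad E_2=\sum_vw_vh(X_v)-1.$$

If $E_2\ge-1/2$, the clipped ratio has error at most $2|E_1|$. Otherwise, its error is at most $2\le4|E_2|$, where we output zero if the denominator vanishes. Theorem 5.1(i) gives $4\,\mathbb EE_1^2+16\,\mathbb EE_2^2\le32C_1\Delta/\tau^2$.

If the seed has density at most $M$, then the law of the whole sample has density at most $M$ with respect to the stationary law. This proves the claim about seeds.

**Non-Markov recruitment.** Let $\mathsf A$ be the adjacency matrix of the infinite regular tree. The matrix $\varphi_j(\mathsf A)$ averages over spheres of radius $j$, so the estimator equals $(q(\mathsf A)Z)_o$, with $q$ given by (2).

The covariance matrix is $\mathsf C=\sum_kc(k)N_k\varphi_k(\mathsf A)$. It commutes with $\mathsf A$, since each entry of either product involves only finitely many terms. The functional $\Lambda(f)=(f(\mathsf A)\mathsf C)_{oo}$ on polynomials therefore satisfies

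$$\Lambda(f^2)=\operatorname{Var}\big((f(\mathsf A)Z)_o\big)\ge0.$$

By Hamburger's theorem, $\Lambda$ is integration against a positive measure of mass $c(0)$.

Fix $\ell'\in(\ell,1)$, so that $|c(k)|\le C(\ell')^k$ for some $C$. Then

$$\Lambda(s^{2k})\le C\sum_v(\mathsf A^{2k})_{ov}(\ell')^{|v|}=C\langle e_0,J_{\ell'}^{2k}e_0\rangle\le C\,(m\ell'+1/\ell')^{2k}.$$

The equality holds because the functionals $f\mapsto\sum_vf(\mathsf A)_{ov}(\ell')^{|v|}$ and $f\mapsto\langle e_0,f(J_{\ell'})e_0\rangle$ both send $\varphi_j$ to $(\ell')^j$. The last inequality is Theorem 4.1(ii).

Letting $k\to\infty$ and then $\ell'\downarrow\ell$ shows that the measure is supported on $[-a,a]$. Hence $\Lambda(q^2)\le c(0)/\tau^2$. ∎
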